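# Exact Learning Rates for Semi-supervised Additive Models and the Provable Gain of Variable Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-supervised meta additive model (S²MAM) combines an $\ell_{2,1}$ coefficient penalty, a graph Laplacian and learned variable masks. Its generalization theorem covers only the unmasked basic model, grows linearly with the dimension $p$, and has a rate exponent of at most $1/3$. Under the same assumptions, this paper determines the worst-case excess risk of the basic model up to constant factors. Below a critical dimension the rate has the minimax exponent in the number of labels. Above it, the rate depends on $p$ only through a fractional power of a logarithm. The matching lower bound holds for every graph built from the inputs, every number of unlabeled points, and oracle choices of both regularization parameters. We also bound the risk of the bilevel estimator and show that masks give a polynomial gain in high dimensions. The input variables may be arbitrarily dependent.

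## 1 Introduction

Manifold regularization (Belkin et al., 2006) brings unlabeled inputs into a learning problem through a graph Laplacian. Redundant or noisy variables can distort the graph. Zhang et al. (2026) therefore proposed S²MAM, which learns binary masks on the variables of a sparse additive model.

Their main statistical theorem concerns the basic model, which has no masks. Suppose there are $l$ labeled points, $u$ unlabeled points and a source exponent $r\le 1/2$. For the penalty level $\lambda_1=(l+u)^{-\Delta}$, the theorem states an excess risk of order
$$p\log(8/\delta)\big((l+u)^{-\Theta}+l^{-1/2}\big)\tag{1}$$
with confidence $1-2\delta$. The exponent obeys
$$\Theta\le\min\Big\{\Delta r,\ \frac12-\frac{\Delta(3-5r)}2\Big\}\le\frac r{3(1-r)}\le\frac13 .$$
The bound is uninformative once $p\ge\sqrt l$, even if only one variable matters. It also says nothing about masks. Two questions remain.

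> What is the true learning rate of the basic model as a function of $l$, $u$ and $p$? Can masks achieve a rate that no tuning of the basic model achieves?

Table 1 summarizes our answers. Here $\nu$ is the smoothness of the kernels and $a=2r(1+\nu)$.

**Table 1.** Excess risk for $u=O(l)$, bounded source norm and a bounded number of active variables.

| Estimator | Rate | Matching lower bound |
|---|---|---|
| Basic model (Zhang et al., 2026) | $p\,l^{-r/(3-3r)}$ at best | ✗ |
| Basic model, $p\le l^{1/(1+r)}$ (ours) | $p^{(a-r)/(1+a)}\,l^{-a/(1+a)}$ | ✓ for this estimator |
| Basic model, $p>l^{1/(1+r)}$ (ours) | $\big(l^{-1}\log(ep/l^{1/(1+r)})\big)^{r/(1+r)}$ | ✓ for this estimator |
| S²MAM, original upper level (ours) | $l^{-a/(1+a+r)}+\log(ep)/l$ | ✗ |
| S²MAM, penalized upper level (ours) | $l^{-a/(1+a)}+\log(ep)/l$ | ✓ for all estimators |

There are three obstacles. 1) The hypothesis space depends on the sample. 2) Chaining over an $\ell_{2,1}$ ball loses logarithmic factors. 3) A lower bound must cope with an arbitrary quadratic penalty that couples all variables.

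### 1.1 Contribution

- *Sharper generalization bound.* For the same estimator, we raise the exponent to the minimax value $a/(1+a)$ for fixed $p$, and we make the dependence on large $p$ logarithmic (Theorem 3.4).
- *Exactness.* We prove a matching lower bound, including the logarithm and the dependence on the source norm (Theorem 3.6).
- *Guarantees for masks.* We bound the risk of the discrete bilevel estimator and separate it polynomially from the basic model (Theorem 3.9).

### 1.2 Comparisons with the Related Works

*Sparse additive models.* Coefficient penalties on sample-dependent spaces were analyzed by Shi et al. (2011) and, for additive classifiers, by Chen et al. (2017). Other estimators, which add an empirical-norm penalty, attain fast rates under independence or compatibility conditions (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Tan and Zhang, 2019). Suzuki (2012) avoids such conditions with a Bayesian estimator in fixed design. Ferrere et al. (2026) treat dependent random designs whose density is bounded above and below.

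The closest upper bound is that of Suzuki (2011) for mixed RKHS-norm penalties. It resembles our low-dimensional rate, but it assumes a well-specified target, incoherent components and a sup-norm embedding, and it contains a term $p\log p/l$. Our bounds have none of these assumptions and no such term.

*Lower bounds for convex penalties.* Dalalyan et al. (2017) and Zhang, Wainwright and Jordan (2017) showed that correlated designs force the rate $l^{-1/2}$ on the Lasso and on coordinate-separable convex penalties. Those bounds leave a logarithmic gap in the dimension. We follow their strategy of making noise as cheap to fit as signal. Our construction is nonparametric, has no logarithmic gap, and tolerates any additional input-dependent quadratic penalty.

*Limits of manifold regularization.* Mey et al. (2019) used pseudo-dimension to limit the gain from manifold regularization. We obtain exact rates for one nonparametric estimator in growing dimension.

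## 2 Semi-supervised Additive Models

### 2.1 The Manifold Regularized Basic Model

Let $(x_i,y_i)_{i\le l}$ be i.i.d. from a distribution $\rho$ on $[0,1]^p\times\mathbb R$. Let $x_{l+1},\dots,x_n$, with $n=l+u$, be further independent draws from the marginal $\rho_{\mathcal X}$. Given Mercer kernels $K^{(j)}$ on $[0,1]$, put
$$f_\alpha(x)=\sum_{j=1}^p\sum_{i=1}^n\alpha_i^{(j)}K^{(j)}(x_i^{(j)},x^{(j)}).$$
Let $\mathbf L$ be the Laplacian of a symmetric similarity matrix $\mathbf W$ computed from the inputs. With $\mathbf f=(f(x_i))_{i\le n}$, write
$$\mathcal E_{\mathbf z}(f)=\frac1l\sum_{i\le l}(y_i-f(x_i))^2,\qquad Q(f)=n^{-2}\,\mathbf f^T\mathbf L\mathbf f .$$
The basic model is $f_{\mathbf z}=f_{\hat\alpha}$, where $\hat\alpha$ minimizes
$$\mathcal R(\alpha)=\mathcal E_{\mathbf z}(f_\alpha)+\lambda_1\sum_{j=1}^p\|\alpha^{(j)}\|_2+\lambda_2Q(f_\alpha).\tag{2}$$
We take the group weights $\tau_j$ of Zhang et al. (2026) equal to one, as they do in their experiments.

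### 2.2 The Discrete Bilevel Model

**Lower level.** A mask $\mathbf m\in\{0,1\}^p$ replaces every input $x$ by $x\odot\mathbf m$, in both the kernels and the graph. Let $f_{\mathbf m}$ solve the masked problem (2), and let $\mathcal R_{\mathbf m}$ be its optimal value.

**Upper level.** Given a budget $1\le s\le p$, define
$$\hat{\mathbf m}\in\arg\min_{\|\mathbf m\|_0\le s}\mathcal E_{\mathbf z}(f_{\mathbf m}),\qquad \tilde{\mathbf m}\in\arg\min_{\|\mathbf m\|_0\le s}\mathcal R_{\mathbf m}.$$
The first rule is that of S²MAM. The second is a variant that keeps the penalties when comparing masks. Neither rule splits the sample.

## 3 Theoretical Assessments

Let $f_\rho$ be the regression function, $\mathcal E$ the expected squared loss, and $\|\cdot\|$ the norm of $L_2(\rho_{\mathcal X})$. We use the assumptions of Zhang et al. (2026), with their constants named. All proofs are in the Appendix.

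**Assumption 3.1.** We have $|y|\le M$ almost surely. For some $0<r\le1/2$ and $R\ge1$,
$$f_\rho=\sum_{j=1}^pL_{K^{(j)}}^rg_j,\qquad\sum_{j=1}^p\|g_j\|\le R,$$
where $L_{K^{(j)}}$ is the integral operator of $K^{(j)}$ under the $j$th marginal.

**Assumption 3.2.** The entries of $\mathbf W$ lie in $[0,w]$, with or without a mask.

**Assumption 3.3.** For some $\nu>0$, $\|K^{(j)}\|_{C^\nu([0,1]^2)}\le\kappa$ for all $j$. For noninteger $\nu$ this is the Hölder norm.

Let $\pi$ denote truncation to $[-M,M]$, so that $\mathcal E(\pi f)-\mathcal E(f_\rho)=\|\pi f-f_\rho\|^2$. All unspecified constants, including those in $\lesssim$, depend only on $M,\kappa,\nu,r$. Set
$$a=2r(1+\nu),\qquad p_*=(R^2l)^{1/(1+r)},\qquad\beta=\frac{l\lambda_1^2}{l+u},$$
and
$$\Psi(l,p)=\begin{cases}\big(R^2p^{a-r}l^{-a}\big)^{1/(1+a)},&p\le p_*,\\[4pt] R^{2/(1+r)}\Big(\dfrac{\log(ep/p_*)}l\Big)^{r/(1+r)},&p>p_*.\end{cases}$$

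### 3.1 Generalization Error Analysis

**Theorem 3.4.** Under Assumptions 3.1–3.3 there is a constant $c\in(0,1]$ with the following property. Put $\Phi(\beta)=\beta^{-1/(1+2\nu)}e^{-c\beta}$. For all $l,p\ge1$, $u\ge0$, $\lambda_1>0$ and $\lambda_2\ge0$,
$$\mathbb E\|\pi f_{\mathbf z}-f_\rho\|^2\lesssim B_p:=\frac{p_*\beta^{r/(1+r)}+p\,\Phi(\beta)}l+w\lambda_2 .$$
For $0<\delta<1$, with probability at least $1-\delta$,
$$\|\pi f_{\mathbf z}-f_\rho\|^2\lesssim B_p+R^2\big(\log(5/\delta)/l\big)^{2r}.$$
Moreover, $B_p\lesssim\Psi(l,p)$ if $w\lambda_2\le\Psi(l,p)$ and
$$\beta=\begin{cases}(p/p_*)^{(1+r)(1+2\nu)/(1+a)},&p\le p_*,\\ c^{-1}\log(ep/p_*),&p>p_*.\end{cases}\tag{3}$$

**Remark 3.5.** We compare with (1) when $u=O(l)$.

- For fixed $p$ and $R$, the expected risk has exponent $a/(1+a)$, which tends to $1$ for smooth kernels. The confidence term does not slow this rate if $a\ge\nu$, in particular if $r=1/2$.
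- The choice $\beta=c^{-1}\log(ep)$, $w\lambda_2\le1/l$ gives the bound $R^{2/(1+r)}(\log(5p/\delta)/l)^{r/(1+r)}$. Its exponent is at least $\Theta$. For bounded $R$ it gives consistency whenever $\log p=o(l)$.
- If every variable is active with $\|g_j\|\le1$, take $R=p$. Since the risk is bounded, the theorem implies the bound $p\,l^{-a/(2+a-r)}+p(\log(5/\delta)/l)^r$. Both exponents are at least $4r/5$, whereas $\Theta\le2r/3$.

### 3.2 Optimality Analysis

**Theorem 3.6.** There are constants $c'>0$ and $l_0$ with the following property. Let $l\ge l_0$, $u\ge0$, $p\ge1$ and $R\ge1$ satisfy $\Psi(l,p)\le1/(8\log l)$. Fix any rule that computes a positive semidefinite matrix $\mathbf L$ from the inputs.

Then there are a common kernel $K^{(j)}=K$ satisfying Assumption 3.3 and a distribution satisfying Assumption 3.1 with a single nonzero $g_j$ such that, with probability at least $c'$,
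$$\|\pi f_{\mathbf z}-f_\rho\|^2\ge c'\,\Psi(l,p)$$
simultaneously for all $\lambda_1,\lambda_2\ge0$ and all minimizers of (2). The kernel and $\rho_{\mathcal X}$ do not depend on the rule.

In this range, $\Psi$ is therefore the exact worst-case rate of the optimally tuned basic model. The same construction gives a benchmark for arbitrary estimators, of the form familiar from Raskutti et al. (2012).

**Proposition 3.7.** For every $u$, the worst-case expected excess risk of any estimator, over Assumptions 3.1 and 3.3 with one active variable, is
$$\gtrsim\min\big\{1,\ (R^2l^{-a})^{1/(1+a)}+\log(ep)/l\big\}.$$

**Remark 3.8.** For small $\Delta$, the bound (1) tends to order $p\,l^{-1/2}$ as $u\to\infty$. By Proposition 3.7, when $a<1$ it cannot hold with a constant depending only on $M,\kappa,\nu,r,R,w$ and $\Delta$. This is why our rates contain no term that vanishes with $u$. Note also that (3) makes $\lambda_1$ increase with $u$.

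### 3.3 Generalization Analysis of the Masked Model

**Theorem 3.9.** Let Assumptions 3.1–3.3 hold with at most $s$ nonzero $g_j$.

(i) Both bounds of Theorem 3.4 hold for $f_{\tilde{\mathbf m}}$ with $B_s+s\log(ep/s)/l$ in place of $B_p$. With the tuning for dimension $s$,
$$\mathbb E\|\pi f_{\tilde{\mathbf m}}-f_\rho\|^2\lesssim\Psi(l,s)+\frac{s\log(ep/s)}l .$$

(ii) Let $\psi=(R^2s^{a-r}l^{-a})^{1/(1+a+r)}$. If $\beta=l(\psi^{1+r}/R^2)^{1/r}$ and $w\lambda_2\le\psi$, then
$$\mathbb E\|\pi f_{\hat{\mathbf m}}-f_\rho\|^2\lesssim\psi+\frac{s\log(ep/s)}l .$$

**Remark 3.10.** For bounded $s$, part (i) matches Proposition 3.7 for all $l,u,p,R$. To see the gain from masks, take $p=l$ and $R=s=1$. The basic model cannot beat $(\log l/l)^{r/(1+r)}$ in the worst case. The two masked estimators achieve $l^{-a/(1+a)}$ and $l^{-a/(1+a+r)}$. Both are polynomially faster, because $a>2r$.

## 4 Conclusion

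We have determined the worst-case rate of the manifold regularized sparse additive model and shown that learned masks improve it polynomially in high dimensions. The lower bound is a worst case over kernels and distributions, so it leaves room for gains from unlabeled data under additional geometric assumptions. Theorem 3.9 concerns exact solutions of the discrete bilevel problem and does not cover its policy-gradient relaxation. We do not claim that its dependence on growing $s$, or the exponent in part (ii), is optimal.

## Appendix A. Notation and Preliminary Lemmas

Put $b=1+\nu$ and
$$\lambda=\lambda_1/\sqrt n,\qquad J(\alpha)=\sqrt n\sum_j\|\alpha^{(j)}\|_2 .$$
The sparsity penalty is then $\lambda J$, and $\beta=l\lambda^2$. The subscripts $l$ and $n$ mark empirical norms and inner products over the labeled inputs and over all inputs. Let
$$\xi_i=y_i-f_\rho(x_i),\qquad Z(v)=\frac1l\sum_{i\le l}\xi_iv(x_i).$$
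Given the inputs, the $\xi_i$ are independent and centered. Hoeffding's lemma gives $\mathbb Ee^{t\xi_i}\le e^{t^2M^2/2}$ conditionally.

The first lemma is a form of a classical estimate (Reade, 1983) that is uniform over measures.

**Lemma A.1.** Let $K$ satisfy Assumption 3.3, and write $K_v=K(v,\cdot)$. For every probability measure $P$ on $[0,1]$, the eigenvalues of $T_P=\int K_v\otimes K_v\,dP(v)$ on $\mathcal H_K$ satisfy $\mu_i\lesssim i^{-b}$.

*Proof.* Split $[0,1]$ into $m$ equal cells, each with $d=\lceil\nu\rceil+1$ equispaced nodes. For $v$ in a cell with nodes $v_i$ and Lagrange polynomials $\ell_i$, set $D_v=\delta_v-\sum_i\ell_i(v)\delta_{v_i}$. This signed measure has bounded total variation and annihilates polynomials of degree less than $d$. Subtracting a Taylor polynomial of $K$ on the square of the cell gives
$$\Big\|K_v-\sum_i\ell_i(v)K_{v_i}\Big\|_K^2=(D_v\otimes D_v)K\lesssim m^{-\nu}.$$
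Thus $T_P$ has trace $\lesssim m^{-\nu}$ on the orthogonal complement of a space of dimension at most $dm$. Hence $\sum_{i>dm}\mu_i\lesssim m^{-\nu}$, and so $\mu_{2dm}\lesssim m^{-b}$. Monotonicity and $\mu_1\le\kappa$ finish the proof. ∎

**Lemma A.2.** Let $\hat\alpha$ minimize (2), with or without a mask, and let $f=f_{\hat\alpha}$. Then
$$\tfrac\lambda2J(\hat\alpha)+\lambda_2Q(f)+\|f-\pi f\|_l^2\le Z(f_\rho)+Z(\pi f-f_\rho)+\langle f_\rho-\pi f,\pi f\rangle_l .$$

*Proof.* Differentiating $\mathcal R(t\hat\alpha)$ at $t=1$ gives $\frac\lambda2J+\lambda_2Q=\langle y-f,f\rangle_l$. Put $o=f-\pi f$. Since $|y|\le M$, we have $o\,(y-2\pi f)\le0$ pointwise. Therefore $(y-f)f\le(y-\pi f)\pi f-o^2$. Average this over the labeled sample and substitute $y=f_\rho+\xi$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Sample Error

We first smooth the truncation. Let $\chi$ be the odd function with $\chi(v)=v$ on $[0,M]$ and $\chi'(v)=(2-v/M)_+$ for $v\ge M$. Then $|\chi|\le3M/2$ and $\chi'$ is $1/M$-Lipschitz. For $|y|\le M$,
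$$|\pi(v)-y|\le|\chi(v)-y|\le|v-y| .$$
Put $h_f=\chi(f)-f_\rho$, so that $|\pi f-f_\rho|\le|h_f|\le3M$. Define
$$U(f)=\|h_f\|^2-5\|h_f\|_l^2+12Z(h_f),\qquad S_\lambda=\sup_\alpha\{U(f_\alpha)-\lambda J(\alpha)\}.$$
We have $\|h_f\|_l^2-2Z(h_f)=\mathcal E_{\mathbf z}(\chi(f))-\mathcal E_{\mathbf z}(f_\rho)$ and $\mathcal E_{\mathbf z}(\chi(f))\le\mathcal E_{\mathbf z}(f)$. So every $f=f_\alpha$ satisfies
$$\|h_f\|^2+\|h_f\|_l^2\le6\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)+\lambda J(\alpha)+S_\lambda .\tag{4}$$

**Lemma B.1.** Let $\vartheta=1/(36M^2)$. For a suitable constant $c$ in $\Phi$ and every $\lambda>0$,
$$\log\mathbb Ee^{\vartheta lS_\lambda}\le Cp\,\Phi(l\lambda^2).$$

The proof combines an exchangeable prior on a ghost sample (Catoni, 2007), Gaussian scale mixtures (compare Suzuki, 2012), and Maurey's unbiased randomization as used by Huang et al. (2008). Because $\chi$ is smooth, randomizing a function costs only its variance.

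*Proof.* **Step 1: Symmetrization.** Draw independent inputs $x_1',\dots,x_l'$. Define $U'$ like $U$, with $\|h_f\|^2$ replaced by the average of $h_f^2$ over these inputs. Let $S'$ be the supremum of $U'(f)-\lambda\sum_j\|\theta_j\|_2$ over functions
$$f=\sum_jA_j\theta_j,\qquad A_j\theta=n^{-1/2}\sum_x\theta_xK^{(j)}(x^{(j)},\cdot),$$
where $x$ runs over all $n+l$ inputs. These include every $f_\alpha$, with $\theta_j=\sqrt n\,\alpha^{(j)}$ padded by zeros. Jensen's inequality gives $\mathbb Ee^{\vartheta lS_\lambda}\le\mathbb Ee^{\vartheta lS'}$.

Condition on the unlabeled inputs and the unordered pairs $\{x_i,x_i'\}$, and fix $f$. Integrating out $\xi_i$ contributes a factor of at most $e^{2\vartheta h_f(x_i)^2}$. Let $v,v'\in[0,9M^2]$ be the values of $h_f^2$ on the $i$th pair. Averaging over the order of the pair leaves
$$\tfrac12\big(e^{\vartheta(v'-3v)}+e^{\vartheta(v-3v')}\big)=e^{-\vartheta(v+v')}\cosh\big(2\vartheta(v-v')\big)\le1 .$$
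Here we used $\cosh t\le e^{t^2/2}$ and $(v-v')^2\le9M^2(v+v')$. Consequently
$$\mathbb E\int e^{\vartheta lU'(f)}\,d\Pi(f)\le1\tag{5}$$
for any law $\Pi$ on functions that depends only on the conditioning data.

**Step 2: Spectral bound.** Let $P$ be the empirical measure of the $2l$ labeled and ghost inputs. View $A=A_j$ as a map into $L_2(P)$. It factors through $\mathcal H_{K^{(j)}}$. By Lemma A.1 and $n+l\le2n$, the $i$th singular value of each factor is $\lesssim i^{-b/2}$.

The inequality $s_{2i-1}(ST)\le s_i(S)s_i(T)$ then gives $s_i(A)\lesssim i^{-b}$. Hence $\|A\|\lesssim1$, and for $k\ge1$,
$$\log\det(I+kA^*A)\le\int_0^\infty\log(1+Ckv^{-2b})\,dv\lesssim d_k,\qquad d_k:=k^{1/(2b)}.\tag{6}$$

**Step 3: Randomization.** Fix $\eta>0$ and put $\gamma=l\eta^2$. Under the prior the blocks are independent. Each block draws an integer $k\ge0$ with probability $\Gamma^{-1}e^{C_1d_k-\gamma k}$, where $d_0=0$ and $\Gamma$ is the normalizing constant. The block is zero if $k=0$, and otherwise has law $\mathcal N(0,(k\eta)^2d_k^{-1}I)$. The induced law $\Pi$ on functions is symmetric in the inputs, so (5) applies.

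Given a block $\theta\ne0$, define a random block $\tilde\theta$ as follows. Round $\|\theta\|_2/\eta$ to an adjacent integer $k$ without bias. Set $\tilde\theta=0$ if $k=0$, and otherwise draw
$$\tilde\theta\sim\mathcal N\Big(k\eta\frac{\theta}{\|\theta\|_2},\ \frac{(k\eta)^2}{d_k}(I+kA^*A)^{-1}\Big).$$
For $\theta=0$ take $k=0$. In all cases $\mathbb E\tilde\theta=\theta$.

Given $k\ge1$, the Kullback–Leibler divergence from the corresponding prior Gaussian is at most $\frac12(d_k+\log\det(I+kA^*A))$. By (6), we can fix $C_1$ so that this is at most $C_1d_k$. The chain rule then bounds the divergence of the block by
$$\log\Gamma+\gamma\,\mathbb Ek=\log\Gamma+l\eta\|\theta\|_2 .$$

Given $k\ge1$, the variance of $A\tilde\theta$ in $L_2(P)$ is
$$\frac{k\eta^2}{d_k}\operatorname{tr}\big[kA^*A(I+kA^*A)^{-1}\big]\lesssim k\eta^2,$$
by $t/(1+t)\le\log(1+t)$ and (6). Rounding adds at most $\|A\|^2\eta^2\operatorname{Var}k\lesssim\eta^2\,\mathbb Ek$. So the total variance is $\lesssim\eta\|\theta\|_2$.

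**Step 4: Change of measure.** Randomize the blocks of $f$ independently to obtain $\tilde f$. The quantity $lU'(f)$ is a sum of $2l$ functions of single values of $f$, each with a $64$-Lipschitz derivative. Since $\tilde f$ is unbiased,
$$U'(f)\le\mathbb EU'(\tilde f)+64\,\mathbb E\|\tilde f-f\|_{L_2(P)}^2\le\mathbb EU'(\tilde f)+C\eta\sum_j\|\theta_j\|_2 .$$
The Donsker–Varadhan inequality $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\Pi)+\log\mathbb E_\Pi e^\varphi$ now gives, for all $f$ at once,
$$U'(f)\le C_2\eta\sum_j\|\theta_j\|_2+\frac1{\vartheta l}\Big(p\log\Gamma+\log\int e^{\vartheta lU'}d\Pi\Big).$$
We may assume $C_2\ge1$. Taking $\eta=\lambda/C_2$ and using (5), we obtain $\mathbb Ee^{\vartheta lS'}\le\Gamma^p$.

Finally, Young's inequality gives $C_1d_k\le\gamma k/2+C\gamma^{-1/(2b-1)}$. Therefore
$$\Gamma\le1+\frac{\exp(C\gamma^{-1/(1+2\nu)})}{e^{\gamma/2}-1}.$$
It follows that $\log\Gamma\lesssim\gamma^{-1/(1+2\nu)}$ for $\gamma\le1$, and $\log\Gamma\lesssim e^{-\gamma/2}$ for $\gamma\ge1$. In both cases $\log\Gamma\lesssim\Phi(l\lambda^2)$ with $c=1/(4C_2^2)$. ∎

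### B.2 Approximation Error

As is usual for coefficient regularization (see Shi et al., 2011), we pass through an RKHS function to a comparison function in the sample-dependent space.

**Lemma B.2.** Let $w\lambda_2\le1$ and $t>0$. There is an $\alpha_0$, depending only on the inputs and supported on the blocks with $g_j\ne0$, such that $\mathcal D=\mathcal R(\alpha_0)-\mathcal E_{\mathbf z}(f_\rho)$ satisfies
$$\mathbb E\mathcal D\lesssim R^2t^{2r}+\lambda Rt^{r-1}+w\lambda_2 .$$
If $0<\Lambda\le lt$, then with probability at least $1-4e^{-\Lambda}$ the same bound, increased by $\Lambda/l$, holds for $\mathcal D$ itself.

*Proof.* Let $f_{j,t}\in\mathcal H_{K^{(j)}}$ be the part of $L^r_{K^{(j)}}g_j$ on eigenvalues at least $t$. Since $r\le1/2$,
$$\|f_{j,t}-L^r_{K^{(j)}}g_j\|\le t^r\|g_j\|,\qquad\|f_{j,t}\|_K\le t^{r-1/2}\|g_j\| .$$
Let $T_j$ be the operator of Lemma A.1 for the empirical measure of $x^{(j)}_1,\dots,x^{(j)}_n$. Put $v_j=(T_j+t)^{-1}f_{j,t}$. Then
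$$\|v_j\|_n=\|T_j^{1/2}v_j\|_K\le t^{r-1}\|g_j\|,\qquad\|tv_j\|_K\le t^{r-1/2}\|g_j\| .$$
Set $\alpha^{(j)}_{0,i}=v_j(x^{(j)}_i)/n$, so that $f_0:=f_{\alpha_0}=\sum_jT_jv_j$ and $J(\alpha_0)\le Rt^{r-1}$. We have $f_0-f_\rho=e_1-e_2$, where $e_1=\sum_jf_{j,t}-f_\rho$ and $e_2=t\sum_jv_j$. These satisfy
$$\|e_1\|,\ \|e_2\|_n\le Rt^r,\qquad e_1^2,\ e_2^2\lesssim1+R^2t^{2r-1}.$$
Since $Q(f)\le w\|f\|_n^2$ and $w\lambda_2\le1$,
$$\mathcal D\le\|f_0-f_\rho\|_l^2-2Z(f_0-f_\rho)+\lambda Rt^{r-1}+2M^2w\lambda_2+2\|f_0-f_\rho\|_n^2 .$$

The function $e_1$ is deterministic, and $e_2$ is symmetric in the $n$ inputs. Given the unordered inputs, the labeled ones form a sample without replacement. Thus $\mathbb E\|e_2\|_l^2=\mathbb E\|e_2\|_n^2$. The term with $Z$ is centered, so the first claim follows.

For the second claim, consider the mean of $l$ draws of a $[0,H]$-valued variable $X$. It exceeds $2\mathbb EX+H\Lambda/l$ with probability at most $e^{-\Lambda}$. This follows from $\mathbb Ee^{X/H}\le e^{2\mathbb EX/H}$, and it also holds without replacement (Hoeffding, 1963, Theorem 4).

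Apply this to $\|e_1\|_l^2$, $\|e_1\|_n^2$ and $\|e_2\|_l^2$. As $\Lambda\le lt$, each is $\lesssim R^2t^{2r}+\Lambda/l$. Given the inputs, the sub-Gaussian bound on $\xi_i$ also gives
$$-2Z(f_0-f_\rho)\le\|f_0-f_\rho\|_l^2+2M^2\Lambda/l$$
except with probability $e^{-\Lambda}$. ∎

### B.3 Proof of Theorem 3.4

The excess risk is at most $4M^2$. We may therefore assume $w\lambda_2\le1$ and, for the probability bound, $\Lambda:=\log(5/\delta)\le l$. By (4) and the optimality of $\hat\alpha$,
$$\|\pi f_{\mathbf z}-f_\rho\|^2\le6\mathcal D+S_\lambda .\tag{7}$$
Lemma B.1 gives $\mathbb ES_\lambda\lesssim p\Phi(\beta)/l$. It also gives $S_\lambda\lesssim(p\Phi(\beta)+\Lambda)/l$ with probability at least $1-e^{-\Lambda}$.

For $t_0=(\lambda/R)^{1/(1+r)}$ we have
$$R^2t_0^{2r}=\lambda Rt_0^{r-1}=p_*\beta^{r/(1+r)}/l .$$
Use Lemma B.2 with $t=t_0$ for the expectation. For the probability bound, use $t=\max\{t_0,\Lambda/l\}$ and note that $\Lambda/l\le R^2(\Lambda/l)^{2r}$.

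Now insert (3). If $p\le p_*$, both $p_*\beta^{r/(1+r)}$ and $p\beta^{-1/(1+2\nu)}$ equal $l\Psi$. If $p>p_*$, then $p\Phi(\beta)\le p_*\le l\Psi$ and $p_*\beta^{r/(1+r)}\lesssim l\Psi$. ∎

### B.4 Proof of Theorem 3.9

A masked coordinate has the constant kernel $K^{(j)}(0,0)\in[0,\kappa]$. All masked blocks can be merged into a single block with the largest of these kernels, without increasing $J$. So Lemma B.1 applies to each mask with at most $s+1$ kernels.

There are at most $(ep/s)^s$ masks. The maximum $\bar S_\lambda$ of $S_\lambda$ over masks therefore satisfies
$$\log\mathbb Ee^{\vartheta l\bar S_\lambda}\le Cs\,\Phi(l\lambda^2)+s\log(ep/s).\tag{8}$$
Let $\mathbf m^*$ indicate the active variables. Lemma B.2 applies to the problem masked by $\mathbf m^*$, and gives $\mathcal R_{\mathbf m^*}-\mathcal E_{\mathbf z}(f_\rho)\le\mathcal D$.

(i) Since $\mathcal R_{\tilde{\mathbf m}}\le\mathcal R_{\mathbf m^*}$, inequality (7) holds for $f_{\tilde{\mathbf m}}$ with $\bar S_\lambda$. Conclude as in B.3, using (8).

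(ii) We may assume $\psi\le1$. Let $f=f_{\hat{\mathbf m}}$, so that $\mathcal E_{\mathbf z}(f)\le\mathcal R_{\mathbf m^*}$. Apply (4) at the level $\lambda'=\sqrt\psi\,\lambda$:
$$\|h_f\|^2+\|h_f\|_l^2\le6\mathcal D+\lambda'J+\bar S_{\lambda'} .$$
Lemma A.2 gives $\lambda J\le2|Z(f_\rho)|+6M\|h_f\|_l$. Hence
$$\lambda'J\le Z(f_\rho)^2+\|h_f\|_l^2+(1+9M^2)\psi .$$
Cancel $\|h_f\|_l^2$ and use $\mathbb EZ(f_\rho)^2\le M^4/l$. This yields
$$\mathbb E\|h_f\|^2\lesssim\frac{p_*\beta^{r/(1+r)}}l+\frac{s(\psi\beta)^{-1/(1+2\nu)}}l+\psi+\frac{s\log(ep/s)}l .$$
For the stated $\beta$ and $\psi$, the first two terms both equal $\psi$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The Design

Let $q\ge1$ be a power of $4$, let $k\ge1$, and put $N=kq$. Let $h_1,\dots,h_q$ be the rows of the $q\times q$ tensor power of the $4\times4$ Sylvester–Hadamard matrix. Let $h_1',\dots,h_q'$ be the rows of the same tensor power of $\mathbf 1\mathbf 1^T-2I_4$. Under the uniform measure on $[q]$, both families are orthonormal bases of sign vectors, and
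$$|\langle h_j,h'_{j'}\rangle|=q^{-1/2}\quad\text{for all }j,j' .$$
These facts are immediate for $q=4$ and are preserved by tensor products.

Fix smooth functions $\phi,\phi'$, compactly supported in $(0,1)$, such that $(\phi,\phi')$ takes all four values in $\{\pm1\}^2$. Primes here are labels, not derivatives. For $i\le m$ put $\phi_i(v)=\phi(mv-i+1)$, and define $\phi_i'$ likewise. Set
$$K(v,\tilde v)=\mu m\sum_{i=1}^m\big[\phi_i(v)\phi_i(\tilde v)+q^{-1/2}\phi_i'(v)\phi_i'(\tilde v)\big],\qquad\mu=c_0m^{-b}.$$
The summands have disjoint supports and $\mu m=c_0m^{-\nu}$. So Assumption 3.3 holds for a small constant $c_0$.

The marginal $\rho_{\mathcal X}$ is uniform on $N$ atoms indexed by $(i,\omega)\in[k]\times[q]$. We place them in one of two ways.

- **Type I** ($m=k$ and $q\le p$). For $j\le q$, coordinate $j$ of the atom $(i,\omega)$ is a point where $(\phi_i,\phi_i')=(h_j(\omega),h_j'(\omega))$.
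- **Type II** ($m=1$ and $q2^{k-1}\le p$). There is one coordinate for each $j\le q$ and each $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$. Its value at $(i,\omega)$ is a point where $(\phi,\phi')=\sigma_i(h_j(\omega),h_j'(\omega))$.

Any remaining coordinates copy the first one. The atoms are distinct, since the functions $\sigma\otimes h_j$ separate them and are functions of the coordinates.

Write $hh^*$ for the projection onto $h$. On $L_2([k]\times[q])$, the integral operator of a coordinate is
$$\mu\,I\otimes\big(h_jh_j^*+q^{-1/2}h_j'h_j'^*\big)\ \ \text{(type I)},\qquad\mu\,\sigma\sigma^*\otimes\big(h_jh_j^*+q^{-1/2}h_j'h_j'^*\big)\ \ \text{(type II)}.\tag{9}$$

Suppose that
$$N\le l,\qquad Nm^aq^r\le R^2l .\tag{10}$$
Put $t=\mu/\sqrt q$ and $\epsilon=c_1\sqrt{N/l}$, where $c_1=\min\{c_0^r,M/2\}$. Then $\epsilon\le\min\{Rt^r,M/2\}$. The targets are
$$f_\rho=\epsilon\,\sigma\otimes h_j',\qquad\sigma\in\{\pm1\}^k,\quad j\le q .$$
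Each target is a function of one coordinate, namely $\epsilon\sum_i\sigma_i\phi_i'$ in type I and $\pm\epsilon\phi'$ in type II. Its $L_2$ norm is $\epsilon$ and its RKHS norm is at most $\epsilon/\sqrt t$. Hölder's inequality in the eigenbasis of $L_K$ gives
$$\|L_K^{-r}f_\rho\|\le\|f_\rho\|^{1-2r}\|f_\rho\|_K^{2r}\le\epsilon t^{-r}\le R .$$
So the source condition holds with one active variable.

### C.2 Proof of Theorem 3.6

**Step 1: Parameters.** If $p\le p_*$, use type I. Take $q$ to be the largest power of $4$ not exceeding $p$, and $k=\lfloor(p_*/p)^{(1+r)/(1+a)}\rfloor$.

If $p>p_*$, use type II and write $\ell=\log(ep/p_*)$. Take $k=\lfloor\ell\rfloor$, and let $q$ be the largest power of $4$ not exceeding $p_*\ell^{-1/(1+r)}$. This last quantity is at least one, because $\Psi\le1$ implies $\ell\le l$. Also $q2^{k-1}\le p_*e^{\ell-1}=p$.

In both cases (10) holds and $l\Psi/8\le N\le l\Psi$. In particular,
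$$l^{1/(1+a)}/8\le N\le l/(8\log l),$$
so $N$ exceeds any given constant once $l_0$ is large.

Draw the target uniformly from the family in C.1. Let $y_i=f_\rho(x_i)+\xi_i$, with independent symmetric noise $\xi_i=\pm M/2$. Then Assumption 3.1 holds.

By Chernoff's bound, the following event has probability at least $1-3N/l\ge1/2$: every atom occurs between $l/(2N)$ and $2l/N$ times among the labeled inputs, and at least $n/(2N)$ times among all inputs. Condition on such inputs. Then $\frac12\|v\|^2\le\|v\|_l^2\le2\|v\|^2$ for every function $v$ on the atoms.

**Step 2: The cost of signal and noise.** Every operator in (9) maps $f_\rho$ to a function bounded by $2\epsilon t$. Since $\sum_j\|\alpha^{(j)}\|_1\le J(\alpha)$,
$$|\langle f_\rho,f_\alpha\rangle|\le2\epsilon t\,J(\alpha)\quad\text{for all }\alpha .\tag{11}$$

On the other hand, each $\sigma\otimes h_j$ is the image under one of the operators (9) of a function $g$ with $|g|\le2/\mu$. For $q\ge4$ take
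$$g=\frac{\sigma\otimes(h_j-\langle h_j,h_j'\rangle h_j')}{\mu(1-1/q)},$$
and for $q=1$ take $g=\sigma/(2\mu)$. Spread the weight $g(x)/N$ equally over the copies of each atom $x$ in the sample. This represents $\sigma\otimes h_j$ with $J\le4/\mu$.

The functions $e_{ij}=\sqrt k\,\mathbf 1_{\{i\}}\otimes h_j$ form an orthonormal basis. Consider the cube
$$\mathcal K=\big\{v:\ |\langle v,e_{ij}\rangle|\le N^{-1/2}\text{ for all }i,j\big\}.$$
Its elements have the form $q^{-1/2}\sum_j\sigma^{(j)}\otimes h_j$ with $\sigma^{(j)}\in[-1,1]^k$. By convexity,
$$\text{every }v\in\mathcal K\text{ has }\|v\|\le1\text{ and a representation with }J\le4/t .\tag{12}$$

**Step 3: The graph.** The form $Q$ is positive semidefinite on the $N$-dimensional space $L_2(\rho_{\mathcal X})$, and it is determined by the inputs. Let $\varrho=1/2000$ and $d=\lceil\varrho N\rceil\le2\varrho N$. Let $F$ be spanned by eigenvectors for the $d$ largest eigenvalues of $Q$, and let $\gamma$ be the smallest of those eigenvalues. Then
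$$Q(v)\ge\gamma\|P_Fv\|^2\ \text{ for all }v,\qquad Q(v)\le\gamma\|v\|^2\ \text{ for }v\perp F .\tag{13}$$
The random target has covariance $\epsilon^2I/N$, so $\mathbb E\|P_Ff_\rho\|^2\ge\varrho\epsilon^2$. Also $\|P_Ff_\rho\|\le\epsilon$. Hence, with probability at least $\varrho/2$,
$$\|P_Ff_\rho\|^2\ge\varrho\epsilon^2/2 .\tag{14}$$
Condition on such a target.

**Step 4: Noise outside $F$.** Let $\zeta=(Z(e_{ij}))\in\mathbb R^N$ and $Y=\max\{Z(v):v\in\mathcal K\cap F^\perp\}$. In the coordinates $e_{ij}$, linear programming duality gives
$$\sqrt N\,Y=\min_{g\in F}\|\zeta-g\|_1 .$$
For any $g$ we have $\|\zeta\|_1\le\operatorname{sgn}(g)\cdot\zeta+2\|\zeta-g\|_1$, with the convention $\operatorname{sgn}0=1$.

Khintchine's inequality $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$ gives $\mathbb E\|\zeta\|_1\ge MN/(4\sqrt l)$. By Sauer's lemma, the $d$-dimensional space $F$ has at most $(eN/d)^d$ sign patterns. The inner product of each pattern with $\zeta$ is sub-Gaussian with variance proxy $M^2N/(2l)$. Therefore
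$$\mathbb E\max_{g\in F}\operatorname{sgn}(g)\cdot\zeta\le MN\sqrt{2\varrho\log(e/\varrho)/l}\le\frac{MN}{8\sqrt l}.$$
It follows that $\mathbb EY\ge\frac M{16}\sqrt{N/l}$.

Moreover, $0\le Y\le\|\zeta\|_2$ and $\mathbb E\|\zeta\|_2^2=M^2N/(4l)$. The Paley–Zygmund inequality gives
$$\mathbb P(Y\ge\mathbb EY/2)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac1{256}.$$
Applying Markov's inequality to $\|\zeta\|_2^2$ and $Z(f_\rho)^2$, each with failure probability $1/1024$, we find that with probability at least $1/512$,
$$Y\ge\frac M{32}\sqrt{\frac Nl},\qquad\|\zeta\|_2\le16M\sqrt{\frac Nl},\qquad|Z(f_\rho)|\le\frac{16M\epsilon}{\sqrt l}.\tag{15}$$
In terms of $\epsilon$, these say $Y\gtrsim\epsilon$, $\|\zeta\|_2\lesssim\epsilon$ and $|Z(f_\rho)|\lesssim\epsilon^2/\sqrt N$.

**Step 5: No tuning is accurate.** The rest of the argument is deterministic on (14) and (15). Let $f=f_{\hat\alpha}$ be a minimizer for some $\lambda_1,\lambda_2\ge0$. Suppose that $\|\pi f-f_\rho\|\le\eta\epsilon$, where $N^{-1/2}\le\eta\le1$.

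Each term on the right of Lemma A.2 is then $\lesssim\eta\epsilon^2$. Therefore
$$\lambda J(\hat\alpha)+\lambda_2Q(f)+\|f-f_\rho\|^2\lesssim\eta\epsilon^2 .\tag{16}$$
If $\eta$ is below a small constant, (14) and (16) give $\langle f_\rho,f\rangle\ge\epsilon^2/2$ and $\|P_Ff\|^2\ge\varrho\epsilon^2/4$. By (11) and (13), $J(\hat\alpha)\ge\epsilon/(4t)$ and $Q(f)\ge\gamma\varrho\epsilon^2/4$. So (16) forces
$$\lambda\lesssim\eta\epsilon t,\qquad\lambda_2\gamma\lesssim\eta .$$

Let $v\in\mathcal K\cap F^\perp$ attain $Y$. Perturb $\hat\alpha$ in the direction of the representation of $v$ in (12). First-order optimality and the Cauchy–Schwarz inequality for $Q$ give
$$2Y\le2\langle f-f_\rho,v\rangle_l+\frac{4\lambda}t+2\sqrt{\lambda_2Q(f)\cdot\lambda_2\gamma}\lesssim\sqrt\eta\,\epsilon .$$
For a sufficiently small constant $\eta$ this contradicts (15). Fix such an $\eta$, and choose $l_0$ so that $N\ge\max\{\eta^{-2},1/\varrho\}$.

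Every minimizer, for every tuning, then has excess risk at least $\eta^2\epsilon^2\gtrsim\Psi(l,p)$. The events used have joint probability at least $\varrho/2048$ when the target is random. Hence some fixed target achieves at least this probability. ∎

### C.3 Proof of Proposition 3.7

Use C.1 with $q=1$, so that the targets form the hypercube $\{\pm\epsilon\}^k$. Condition (10) holds for type I with $k=\min\{l,\lfloor(R^2l)^{1/(1+a)}\rfloor\}$. It also holds for type II with $k=\min\{l,\lfloor\log_2(2p)\rfloor\}$.

Let $y\in\{\pm M\}$ have conditional mean $f_\rho(x)$. The inputs have the same law under all targets. For two targets that differ at one atom, the divergence between the laws of the whole sample is therefore at most $4(l/k)(\epsilon/M)^2\le1$, for every $u$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

Now follow Assouad's argument. Under the uniform prior on the hypercube, any estimator gets the sign at each atom wrong with probability at least $(1-2^{-1/2})/2$. Each wrong sign contributes at least $\epsilon^2/k$ to the excess risk. The worst-case risk is thus $\gtrsim\epsilon^2\asymp k/l$. Taking the larger of the two values of $k$ proves the claim. ∎
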